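\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}_{n,p}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Cube}{\mathcal{C}}
\newcommand{\zz}{^{\top}}
\newcommand{\ff}{_{\mathrm{F}}}
\newcommand{\dl}{\underline{\delta}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle#1,\,#2\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spr}{spr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Thresholds for the Proximal Parameter in Multipliers
Correction Methods over the Stiefel Manifold}
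\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multipliers correction methods of Wang, Gao and Liu alternate a function
value reduction step with proximal rotations. Their convergence theorem needs
the proximal parameter $\gamma$ to exceed a bound $\rho$ on the Hessian, whereas
their experiments take $\gamma=10^{-3}\rho$. We determine how far $\gamma$ can be
lowered. For general objectives the exact condition is $\gamma\ge\rho$: the
$O(\epsilon^{-2})$ bound survives at $\gamma=\rho$, and for each $\gamma<\rho$
there is a polynomial on which no correction step returns a nearly stationary
point. For generic Brockett functions with enough eigenvalues of each sign, and a
fixed stepsize, we find an explicit threshold $\gamma_*<\rho/4$. Above it, the
global minimizers are locally attracting. Below it, the iterates have a
nonstationary accumulation point for almost every initial point. This holds for
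gradient reflection with any prescribed numbers of corrections, and for gradient
projection with sufficiently many, which includes the recommended schedule. More
than half of the default random Brockett instances of Wang, Gao and Liu, with
$p\ge20$ columns and at least $4p$ rows, have $\gamma_*>10^{-3}\rho$.
\end{abstract}

\section{Introduction}

Let $1\le p<n$, and let $f:\R^{n\times p}\to\R$ be twice continuously
differentiable. We consider the problem
\begin{equation}\label{eq:problem}
  \min_{X\in\St} f(X),\qquad
  \St:=\{X\in\R^{n\times p}\mid X\zz X=I_p\},
\end{equation}
and measure the smoothness of its objective by
\[
  \rho:=\sup\{\|\nabla^2 f(Y)\|_2 \mid \norm{Y}\ff^2<p+1\},
\]
which we assume to be positive. A basic example is the Brockett function
\cite{Brockett}
\begin{equation}\label{eq:brockett}
  f(X)=\tfrac12\tr(DX\zz AX),
\end{equation}
with $A$ symmetric and $D$ diagonal. Its minimization computes ordered
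eigenvectors of $A$, and it has $\rho=\norm{A}_2\norm{D}_2$.

\subsection{Existing works}

Gao, Liu, Chen and Yuan \cite{GLCY} solve \eqref{eq:problem} by following each
descent step with a rotation $X\mapsto XQ$ that makes the multiplier matrix
$X\zz\nabla f(X)$ symmetric. Their rotation needs $f$ to be rotation invariant up
to a linear term, which excludes \eqref{eq:brockett} in general. Wang, Gao and Liu
\cite{WGL} removed this restriction by choosing $Q$ to minimize a proximal linear
model with parameter $\gamma$. For $\gamma>\rho$ they prove that all accumulation
points are stationary and that $O(\epsilon^{-2})$ iterations reach accuracy
$\epsilon$ \cite[Theorem~3.5]{WGL}. Their experiments, however, use
\begin{equation}\label{eq:practice}
  \gamma=10^{-3}\rho\qquad\text{and}\qquad \delta_k=2\lceil\sqrt{k}/2\rceil-1
\end{equation}
correction steps in the $k$-th iteration \cite[Subsection~4.2]{WGL}.

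The correction is a generalized power step \cite{JNRS} restricted to the rotations
of the current iterate. Such steps are monotone under convexity, and Li \cite{Li}
gives a general framework of sufficient conditions. For tensor eigenvectors,
Kofidis and Regalia \cite{KR} observed that the unshifted power method can fail.
Kolda and Mayo \cite{KM} gave a sufficient shift and classified the attracting
eigenpairs by linearization, an approach that we also take. The passage from local
instability to statements about almost every initial point is developed in
\cite{Lee} and, for time-varying iterations, in \cite{MB}. We know of no earlier
threshold or nonconvergence theorem for the methods of \cite{WGL}.

\subsection{Motivation and contribution}

The factor of one thousand between theory and practice suggests that the
hypothesis $\gamma>\rho$ might be relaxed, at least for the Brockett function.

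For general objectives it can be relaxed to $\gamma\ge\rho$ and no further
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The counterexample does not depend
on the reduction step, the stepsizes, the number of corrections or the initial
point. Staying above $\rho$ has a price. At every nondegenerate minimizer, gradient
projection with $\delta$ corrections and $\gamma>\rho$ has a local rate no better
than that of $\delta+1$ plain gradient projection steps
(Theorem~\ref{thm:nogain}).

Our main results concern the Brockett function with generic data, and gradient
reflection or projection with a fixed stepsize in $(0,1/\rho)$. Suppose that $A$ has
enough eigenvalues of each sign, and let $b_j$ be the eigenvalue that the global
minimizer pairs with $d_j=D_{jj}$. The threshold is
\begin{equation}\label{eq:gstar}
  \gamma_*=\frac14\max_{1\le j,l\le p}\,(|b_l|-|b_j|)(|d_j|-|d_l|).
\end{equation}
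For $\gamma>\gamma_*$ the methods converge locally, up to column signs. For
$\gamma<\gamma_*$ they have a nonstationary accumulation point from almost every
initial point (Corollary~\ref{cor:threshold}). Gradient projection needs
sufficiently many corrections for this statement, and the schedule in
\eqref{eq:practice} qualifies. If the condition on signs is dropped, then for every
ratio $\gamma/\rho<1$ some Brockett function fails in the same way, even with a
single correction (Corollary~\ref{cor:all}).

Formula \eqref{eq:gstar} is a product of two differences, which explains why a tiny
$\gamma$ can work. It also shows that the value in \eqref{eq:practice} is too small
for more than half of the default random Brockett instances in \cite{WGL}, when
$p\ge20$ and $n\ge4p$ (Theorem~\ref{thm:random}).

The failure comes from a conflict between the two steps. On matrices of
eigenvectors, with eigenvalues $b_j$, minimizing $f$ means maximizing
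$\sum_j(\gamma-b_jd_j)$. The corrections instead increase a potential whose value
there is $\sum_j|\gamma-b_jd_j|$. Below the threshold, every stationary point is
unstable for one step or the other.

\subsection{Notation}

We write $\inner{X}{Y}=\tr(X\zz Y)$ and $\sk(M)=(M-M\zz)/2$. The nuclear norm is
$\norm{\cdot}_*$, the spectral radius is $\spr(\cdot)$, and $e_i$ is a coordinate
vector. For $V$ of full column rank, $\Pol(V)=V(V\zz V)^{-1/2}$ is its polar
factor. The rotations of $X$ are the matrices $XQ$ with $Q\in\mathcal S_{p,p}$.
Null sets refer to the uniform measure on $\St$, and $\underline f=\min_{\St}f$.

\subsection{Organization}

Section~\ref{sec:method} recalls the methods. Section~\ref{sec:general} treats
general objectives, and Section~\ref{sec:brockett} treats the Brockett function.
Section~\ref{sec:test} applies the threshold to the testing problems of
\cite{WGL}, and Section~\ref{sec:conclusion} concludes.

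\section{Multipliers correction methods}\label{sec:method}

A point $X\in\St$ is stationary if and only if
$c(X):=\nabla f(X)-X\nabla f(X)\zz X$ vanishes. Moreover,
\begin{equation}\label{eq:split}
  \norm{c(X)}\ff^2=\|(I_n-XX\zz)\nabla f(X)\|\ff^2+4\|\sk(X\zz\nabla f(X))\|\ff^2 .
\end{equation}

\subsection{Function value reduction step}

This step maps $X^{(k)}$ to a point $\bar X^{(k)}\in\St$ with
\begin{equation}\label{eq:reduction}
  f(X^{(k)})-f(\bar X^{(k)})\ge
  c_1\|(I_n-X^{(k)}(X^{(k)})\zz)\nabla f(X^{(k)})\|\ff^2
\end{equation}
for a constant $c_1>0$. Two choices from \cite{GLCY} are gradient projection (GP)
and gradient reflection (GR). With $\tau\in(0,1/\rho)$ and $V=X-\tau\nabla f(X)$,
they are
\[
  G(X)=\Pol(V)\quad\text{(GP)},\qquad
  G(X)=\big(2V(V\zz V)^{\dagger}V\zz-I_n\big)X\quad\text{(GR)}.
\]

\subsection{Proximal correction step}

For $\gamma>0$, the correction of \cite{WGL} is
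\begin{equation}\label{eq:T}
  T(X)=XQ,\qquad Q\in\arg\max_{Q\in\mathcal S_{p,p}}\inner{Q}{R(X)},\qquad
  R(X):=\gamma I_p-X\zz\nabla f(X).
\end{equation}
Equivalently, $T(X)$ maximizes $\inner{\gamma X-\nabla f(X)}{Y}$ over the rotations
$Y$ of $X$. The maximum equals $\norm{R(X)}_*$, and $Q\zz R(X)$ is symmetric. If
$R(X)$ is invertible, then $Q=\Pol(R(X))$ is unique. Otherwise we allow any
maximizer.

\subsection{Complete algorithmic framework}

Given a \emph{schedule} of integers $\delta_k\ge1$, the method sets
\begin{equation}\label{eq:MCM}
  X^{(k)}=T^{\delta_k}(\bar X^{(k-1)}),\qquad k=1,2,\dots
\end{equation}
It is called GPP or GRP when the reduction step is GP or GR. The analysis in
\cite{WGL} takes $\delta_k=1$. We study the infinite sequence, without a stopping
test.

\section{Convergence analysis for general objectives}\label{sec:general}

The complexity constant in \cite{WGL} is $1/c_1+8(\gamma+\rho)^2/(\gamma-\rho)$.
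We first remove its singularity at $\gamma=\rho$, by adapting the standard proof of
cocoercivity \cite[Theorem~2.1.5]{Nesterov}.

\begin{theorem}\label{thm:upper}
Suppose that $\gamma\ge\rho$, that \eqref{eq:reduction} holds, and that
$0<\epsilon\le2(\gamma+\rho)$. For any schedule, the number of indices $k\ge1$ with
$\|c(X^{(k)})\|\ff>\epsilon$ is at most
\[
  \max\{1/c_1,\;8(\gamma+\rho)\}\,\big(f(X^{(0)})-\underline f\big)/\epsilon^2 .
\]
In particular, every accumulation point is stationary.
\end{theorem}

\begin{proof}
Put $L=\gamma+\rho$ and $h=\frac\gamma2\norm{\cdot}\ff^2-f$. Fix $X\in\St$ and
$Y=T(X)$. On the ball $\norm{Z}\ff^2\le p+1$, the function
$\varphi(Z)=h(Z)-h(X)-\inner{\nabla h(X)}{Z-X}$ is convex and nonnegative, and its
gradient is $L$-Lipschitz. The definition of $T$ gives
$\inner{\nabla h(X)}{Y-X}\ge0$. Hence
\[
  f(X)-f(Y)=h(Y)-h(X)\ge\varphi(Y)\ge0 .
\]
Let $\Omega=\sk(Y\zz\nabla f(Y))$ and $m=\min\{2\norm{\Omega}\ff,\epsilon\}$. Since
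$Y\zz\nabla h(X)$ is symmetric, we have $\sk(Y\zz\nabla\varphi(Y))=-\Omega$. Choose
$t\ge0$ with $t\norm{\Omega}\ff=m/(2L)\le1$. The point $Z=Y+tY\Omega$ has
$\norm{Z}\ff^2=p+t^2\norm{\Omega}\ff^2\le p+1$, so
\[
  0\le\varphi(Z)\le\varphi(Y)-t\norm{\Omega}\ff^2+\tfrac L2t^2\norm{\Omega}\ff^2
  \le\varphi(Y)-\frac{m^2}{8L}.
\]
Apply this to the last correction before $X^{(k)}$, and add \eqref{eq:reduction}.
By \eqref{eq:split}, $\|c(X^{(k)})\|\ff>\epsilon$ implies
$f(\bar X^{(k-1)})-f(\bar X^{(k)})\ge\min\{c_1,1/(8L)\}\epsilon^2$. No step increases
$f$, so summation over $k$ completes the proof.
\end{proof}

Below $\rho$, the image of the correction map can avoid a neighborhood of all
stationary points. In that case no reduction step can help.

\begin{theorem}\label{thm:lower}
Let $1\le p<n$ and $0<\gamma<\rho_0$. There are a polynomial $f$ of degree at most
four with $\rho=\rho_0$, and a constant $\epsilon_0>0$, such that
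\[
  \norm{c(T(X))}\ff\ge\epsilon_0\qquad\text{for all }X\in\St .
\]
Thus \eqref{eq:MCM} gives $\|c(X^{(k)})\|\ff\ge\epsilon_0$ for all $k\ge1$, however
the points $\bar X^{(k)}\in\St$ and the numbers $\delta_k\ge1$ are chosen.
\end{theorem}

\begin{proof}
Let $x$ denote the first column of $X$. For $t>0$ and $s\ge0$, define
\[
  g(x)=x_1(2+x_2)+10x_2(\norm{x}_2^2-1),\qquad
  f(X)=\tfrac\gamma2\norm{x}_2^2+tg(x)+s(\norm{x}_2^2-1)^2 .
\]
On $\St$ we have $\nabla g(x)=(2+x_2)e_1+x_1e_2+20x_2x$ and
$\nabla f(X)=(\gamma x+t\nabla g(x))e_1\zz$. Neither depends on $s$.

If $c(X)=0$, then $(2+x_2)e_1+x_1e_2=\theta x$ for some $\theta\in\R$. Since
$\theta x_1=2+x_2>0$, we get $x_i=0$ for $i\ge3$ and
$x_2(2+x_2)=x_1^2=1-x_2^2>0$. Hence every stationary point has
$X_{21}=(\sqrt3-1)/2>1/3$.

Next, $R(X)=\gamma(I_p-e_1e_1\zz)-tX\zz\nabla g(x)e_1\zz$ is triangular, and
\[
  \det R(X)=-t\gamma^{p-1}(2x_1+2x_1x_2+20x_2).
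\]
For $t=0$, the maximizers in \eqref{eq:T} are $\Diag(\pm1,1,\dots,1)$. By
compactness, for small $t$ and all $X$, every maximizer $Q$ is within Frobenius
distance $1/10$ of one of these two matrices, and has the same determinant as that
matrix. Therefore $T(X)_{21}\le x_2\det Q+1/10$.

If $|x_2|<1/5$, this bound is at most $3/10$. If $|x_2|\ge1/5$, then
$|2x_1+2x_1x_2|\le3$ gives $\det Q=\sign\det R(X)=-\sign x_2$, and the bound is
negative. So $T$ maps into the compact set $\{X\in\St\mid X_{21}\le3/10\}$, on which
$c$ does not vanish.

Finally, fix $t$ so small that also $\rho<\rho_0$ when $s=0$. The constant $\rho$
is continuous in $s$ and tends to infinity with $s$. Some $s$ therefore gives
$\rho=\rho_0$.
\end{proof}

The next result limits what corrections can achieve in the range covered by
\cite{WGL}. Write $G_\tau$ for the GP map with stepsize $\tau$. At a stationary
point $X^*$ with $\Lambda=(X^*)\zz\nabla f(X^*)$, the Riemannian Hessian is the form
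$\Hs(E,F)=\inner{\nabla^2f(X^*)[E]-E\Lambda}{F}$ on the tangent space.

\begin{theorem}\label{thm:nogain}
Suppose that $\Hs$ is positive definite at the stationary point $X^*$. Let
$\gamma>\rho$, $\tau\in(0,1/\rho)$ and $\hat\tau=\max\{\tau,1/\gamma\}<1/\rho$. Then
$T$, $G_\tau$ and $G_{\hat\tau}$ fix $X^*$, and for every integer $\delta\ge1$ their
derivatives satisfy
\[
  \spr\big((T^\delta\circ G_\tau)'(X^*)\big)\ge
  \spr\big(G_{\hat\tau}'(X^*)\big)^{\delta+1}.
\]
\end{theorem}

\begin{proof}
Testing $\Hs$ on $uv\zz$ with $(X^*)\zz u=0$ shows that $\Lambda\prec\rho I_p$. Hence
the three maps fix $X^*$ and are $C^1$ near it. For $\theta>\rho$, put
$m_\theta(E,F)=\inner{E(\theta I_p-\Lambda)}{F}$, so that $m_\theta\succeq\Hs$.

Near $X^*$ there are symmetric matrices $P_1(X)$ and $P_2(X)$ with
\[
  G_{1/\theta}(X)P_1(X)=\theta X-\nabla f(X),\qquad
  T(X)P_2(X)=XX\zz(\gamma X-\nabla f(X)).
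\]
For $G_{1/\theta}$, let $\mathcal W$ be the tangent space. For $T$, let
$\theta=\gamma$ and $\mathcal W=\{X^*\Omega\mid\Omega\zz=-\Omega\}$. Differentiate the
relevant identity in a tangent direction $E$, and pair it with $F\in\mathcal W$.
The derivatives of $P_1$, $P_2$ and $XX\zz$ drop out. Since $T$ preserves the range
of $X$, in both cases the derivative of the map is $I-K$, where
\[
  KE\in\mathcal W,\qquad m_\theta(KE,F)=\Hs(E,F)\quad\text{for all }F\in\mathcal W .
\]
Thus $K$ is self-adjoint for the inner product $\Hs$, and
\[
  \Hs(E,KE)=\max_{F\in\mathcal W}\{2\Hs(E,F)-m_\theta(F,F)\}\le\Hs(E,E).
\]
This maximum can only grow when $\mathcal W$ grows or $\theta$ decreases. So the
derivatives $J_T$, $J_G$ and $J$ of $T$, $G_\tau$ and $G_{\hat\tau}$ satisfy
$J_T\succeq J\succeq0$ and $J_G\succeq J$ with respect to $\Hs$.

Let $E$ be an $\Hs$-unit eigenvector of $J$ with eigenvalue $\lambda=\spr(J)$. Using
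Jensen's inequality in the last line, we obtain
\begin{align*}
  \spr(J_T^\delta J_G)&=\spr(J_T^{\delta/2}J_GJ_T^{\delta/2})
  \ge\spr(J_T^{\delta/2}JJ_T^{\delta/2})=\spr(J^{1/2}J_T^\delta J^{1/2})\\
  &\ge\lambda\,\Hs(E,J_T^\delta E)\ge\lambda\,\Hs(E,J_TE)^\delta
  \ge\lambda^{\delta+1}.\qedhere
\end{align*}
\end{proof}

Both sides of this comparison use $\delta+1$ gradients, although a correction may
be cheaper for structured objectives. Remark~\ref{rem:gain} shows that for
$\gamma<\rho$ the gain from a correction can be arbitrarily large.

\section{Convergence analysis for the Brockett function}\label{sec:brockett}

From now on $f$ is \eqref{eq:brockett}, with $D=\Diag(d_1,\dots,d_p)$. The methods
commute with orthogonal changes of basis in $\R^n$, so we take
$A=\Diag(a_1,\dots,a_n)$. The following assumption holds throughout this section.

\begin{assumption}\label{asp}
We have $2\le p<n$. The numbers $|a_i|$ are distinct, and the numbers $|d_j|$ are
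distinct and nonzero. The parameter $\gamma>0$ avoids the finitely many values
\[
  a_id_j\qquad\text{and}\qquad
  \tfrac14(a_i+a_{i'})(d_j+d_l)\quad(i\ne i',\ j\ne l).
\]
The reduction step $G$ is GP or GR with a fixed $\tau\in(0,1/\rho)$, and the
schedule does not depend on $X^{(0)}$.
\end{assumption}

\subsection{Stationary points and their stability}

At a stationary point, $X\zz AX$ commutes with $D$ and is therefore diagonal. Also
$(I_n-XX\zz)AX=0$, because $D$ is invertible. Up to column signs, the stationary
points are thus the matrices
\[
  X_\sigma=[e_{\sigma(1)},\dots,e_{\sigma(p)}],
\]
where the \emph{assignment} $\sigma$ is an injection of $\{1,\dots,p\}$ into
$\{1,\dots,n\}$. Indices outside its image are called \emph{unused}. We write
\[
  b_j=a_{\sigma(j)},\qquad w_j=\gamma-b_jd_j\ne0,\qquad s_j=\sign w_j .
\]

Changing column signs preserves $f$, $\norm{c}\ff$ and $\norm{R}_*$. It commutes
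with $G$, and with $T$ wherever $R$ is invertible. We therefore identify matrices
that differ by column signs. Then $G$ and $T$ both fix $X_\sigma$.

Let $X_\sigma^\perp$ collect the unused coordinate vectors. Near $X_\sigma$ we use
the chart
\[
  z=(Y,\Omega)\longmapsto\Pol(X_\sigma+X_\sigma^\perp Y)\,e^{\Omega},
  \qquad\Omega\zz=-\Omega .
\]
Its coordinates are $Y_{ij}$ for unused $i$ and $\Omega_{jl}$ for $j<l$. Let
$|\cdot|$ be the maximum norm in these coordinates, and let
$\Cube_\sigma(r)=\{|z|\le r\}$. The block $Y$ depends only on the range of $X$, so
\emph{$T$ leaves $Y$ unchanged}.

\begin{lemma}\label{le:linear}
The maps $G$ and $T$ are analytic near $z=0$, and their derivatives at $z=0$ are
diagonal. With
\begin{gather*}
  \kappa_{ij}=\frac{1-\tau a_id_j}{1-\tau b_jd_j}>0,\qquad
  \nu_{jl}=\frac{2-\tau(b_ld_j+b_jd_l)}{2-\tau(b_jd_j+b_ld_l)}>0,\\
  \mu_{jl}=\frac{s_j(\gamma-b_ld_j)+s_l(\gamma-b_jd_l)}{|w_j|+|w_l|},
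\end{gather*}
the coordinates $(Y_{ij},\Omega_{jl})$ are multiplied by $(\kappa_{ij},\nu_{jl})$
under GP, by $(2\kappa_{ij}-1,1)$ under GR, and by $(1,\mu_{jl})$ under $T$. The
factor of $Y_{ij}$ under $G$ has modulus below one if $(a_i-b_j)d_j>0$, and above
one otherwise. Moreover, $|\mu_{jl}|\ne1$.
\end{lemma}

\begin{proof}
Let $v$ have positive entries. Differentiating the polar decomposition shows that
the derivative of $\Pol$ at $X_\sigma\Diag(v)$ maps $X_\sigma^\perp N+X_\sigma M$ to
\begin{equation}\label{eq:dpolar}
  X_\sigma^\perp N\Diag(v)^{-1}+X_\sigma\Theta,\qquad
  \Theta_{jl}=\frac{M_{jl}-M_{lj}}{v_j+v_l}.
\end{equation}
For GP, apply this with $v_j=1-\tau b_jd_j$, $N_{ij}=(1-\tau a_id_j)Y_{ij}$ and
$M_{jl}=(1-\tau b_jd_l)\Omega_{jl}$.

For GR, put $Y'_{ij}=\kappa_{ij}Y_{ij}$. The derivative of the projector onto the
range of $V$ maps $X_\sigma$ to $X_\sigma^\perp Y'$. Hence the derivative of $G$ is
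$X_\sigma^\perp(2Y'-Y)+X_\sigma\Omega$.

For $T$, put $S=\Diag(s_1,\dots,s_p)$. We have $T(X)S=X\Pol(R(X)S)$ and
$R(X_\sigma)S=\Diag(|w_1|,\dots,|w_p|)$. The derivative of $R(X)S$ has entries
$M_{jl}=-(b_j-b_l)s_ld_l\Omega_{jl}$. By the square case of \eqref{eq:dpolar},
$\Omega_{jl}$ is multiplied by
\[
  1+\frac{(b_j-b_l)(s_jd_j-s_ld_l)}{|w_j|+|w_l|}=\mu_{jl}.
\]

The claim about $Y_{ij}$ holds because $\kappa_{ij}>0$ and $1-\kappa_{ij}$ has the
sign of $(a_i-b_j)d_j\ne0$. If $s_j=s_l$, then $\mu_{jl}=1$ means
$(b_j-b_l)(d_j-d_l)=0$, and $\mu_{jl}=-1$ means $4\gamma=(b_j+b_l)(d_j+d_l)$. If
$s_j=-s_l$, then $\mu_{jl}=\pm1$ means $(b_j\mp b_l)(d_j\pm d_l)=0$.
Assumption~\ref{asp} excludes all four cases.
\end{proof}

We call an assignment \emph{stable} if
\begin{align}
  (a_i-b_j)d_j&>0\quad\text{for all unused $i$ and all $j$},\label{eq:S1}\\
  |\mu_{jl}|&<1\quad\text{for all }j<l.\label{eq:S2}
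\end{align}
For GRP, set $\dl=1$. For GPP, let $\dl$ be the least positive integer such that
$|\mu_{jl}|^{\dl}\nu_{jl}-1$ has the same strict sign as $|\mu_{jl}|-1$ for all
assignments and all $j<l$. It exists by Lemma~\ref{le:linear}.

\subsection{Behavior from almost every initial point}

Linearization leaves two gaps. The correction map can be discontinuous, and one of
its analytic pieces might collapse an open set onto a null set. Also, a long run of
corrections might carry the iterate from one stationary point to another, so that
$c(X^{(k)})\to0$ without convergence. The next two lemmas close these gaps.

\begin{lemma}\label{le:null}
The preimage of a null set under $G$ or $T$ is a null set.
\end{lemma}

\begin{proof}
It suffices to show that each map is a local diffeomorphism outside a null set. We
use that a nonzero analytic function on a connected manifold vanishes only on a
null set, and that $\St$ is connected since $p<n$.

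The map $G$ is analytic on $\St$, because $\norm{\tau AXD}_2\le\tau\rho<1$. Assign
the largest eigenvalues to the positive $d_j$ and the smallest to the negative
$d_j$. Then all $\kappa_{ij}>1$, so $G'$ is invertible at this $X_\sigma$, and hence
almost everywhere.

The analytic function $\det R$ is nonzero at $X_\sigma$, so its zero set is null.
Outside that set $T$ is analytic. Since $T$ preserves ranges, the kernel of $T'(X)$
consists of vectors $X\Omega$ with $\Omega$ skew. With $H=X\zz AX$, we have
\[
  T(Xe^{t\Omega})=X\,\Pol(\gamma e^{t\Omega}-He^{t\Omega}D).
\]
The derivative of $\Pol$ at an invertible matrix with polar factor $Q$ annihilates
$M$ exactly when $Q\zz M$ is symmetric. Define the polynomial
\[
  \Delta(X,Q)=\det\big[\,\Omega\mapsto\sk\big(Q\zz(\gamma\Omega-X\zz AX\Omega D)\big)\big],
\]
where the operator acts on skew matrices. Then $T'(X)$ is singular if and only if
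$\Delta(X,\Pol(R(X)))=0$. Suppose that this holds on a set of positive measure. Then
it holds in a neighborhood of some $X_0$ with $R(X_0)$ invertible. We obtain a
contradiction by continuing the polar factor across the zeros of $\det R$.

By \cite{FP}, any $p$ numbers that interlace the eigenvalues of a real symmetric
matrix of order $p+1$ are the eigenvalues of a compression of that matrix. Apply
this to $p+1$ of the $a_i$. For every $y$ in a nonempty open subset of $\R^p$, we get
$X_1\in\St$ with $X_1\zz AX_1=\Diag(y)$. By avoiding finitely many hyperplanes, we
choose $y$ so that the numbers $|\gamma-y_jd_j|$ are distinct and nonzero, and
$|\gamma-y_jd_l|\ne|\gamma-y_ld_j|$ for $j\ne l$.

Since $p<n$, there is a skew matrix $K$ with $X_1=e^KX_0$. Put $X_t=e^{tK}X_0$. A
real analytic matrix function on a compact interval has a factorization
$U_t\Sigma_tW_t\zz$ with analytic factors, where $U_t,W_t$ are orthogonal and
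$\Sigma_t$ is diagonal with entries of either sign \cite{BBMN}. Factor $R(X_t)$ in
this way on $[0,1]$, with the signs chosen so that $\Sigma_0\succ0$. Let
$Q_t=U_tW_t\zz$. For small $t$ we have $Q_t=\Pol(R(X_t))$. Hence the analytic
function $\Delta(X_t,Q_t)$ vanishes on all of $[0,1]$.

On the other hand, $Q_1\zz R(X_1)$ is symmetric. Its square is $R(X_1)^2$, which is
diagonal with distinct entries, so it is itself diagonal. Thus
$Q_1=\Diag(q_1,\dots,q_p)$ with $q_j=\pm1$, and
\[
  \Delta(X_1,Q_1)=\prod_{j<l}\tfrac12\big(q_j(\gamma-y_jd_l)+q_l(\gamma-y_ld_j)\big)\ne0 .
\]
This is the required contradiction.
\end{proof}

The second lemma uses a potential built from a symmetric bilinear form. This device
is familiar from the period-two theorem for symmetric threshold networks \cite{GO}.

\begin{lemma}\label{le:trap}
For every sufficiently small $r>0$ there is $\epsilon_0>0$, independent of the
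schedule and of $X^{(0)}$, with the following property. If
$\|c(X^{(k)})\|\ff\le\epsilon_0$ for all large $k$, then there is an assignment
$\sigma$ such that, from some iteration on, the output of every reduction step and
of every single correction lies in $\Cube_\sigma(r)$.
\end{lemma}

\begin{proof}
The bilinear form $B(X,Z)=\inner{\gamma X-AXD}{Z}$ is symmetric. Let
$\Psi(X)=\norm{R(X)}_*$, which is the maximum of $B(X,\cdot)$ over the rotations of
$X$. Since $X$ is a rotation of $T(X)$,
\begin{equation}\label{eq:Psi}
  \Psi(T(X))\ge B(T(X),X)=B(X,T(X))=\Psi(X).
\end{equation}
If equality holds and $R(T(X))$ is invertible, then $T^2(X)=X$.

There is $C>1$ such that the following hold for all small $r$ and all $\sigma$. The
map $T$ sends $\Cube_\sigma(r)$ into $\Cube_\sigma(Cr)$. The cubes $\Cube_\sigma(Cr)$
are disjoint, and $R$ is invertible on them and on their images under $T$. Finally,
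$T^2(0,\Omega)\ne(0,\Omega)$ for $0<|\Omega|\le Cr$, because $\mu_{jl}^2\ne1$. By
\eqref{eq:Psi} and compactness, there are $r'\in(0,r)$ and $\omega>0$ such that, in
every chart,
\begin{equation}\label{eq:shell}
  \Psi(T(z))-\Psi(z)\ge\omega\qquad\text{whenever }|Y|\le r',\ r\le|\Omega|\le Cr .
\end{equation}
Decrease $\omega$ so that distinct values of $\Psi(X_\sigma)$ differ by at least
$\omega$. Choose $\epsilon_0$ so small that $\norm{c(X)}\ff\le\epsilon_0$ places both
$X$ and $G(X)$ in one cube $\Cube_\sigma(r')$, with both values of $\Psi$ within
$\omega/3$ of $\Psi(X_\sigma)$.

For large $k$, let $\sigma_k$ be the assignment associated in this way with
$X^{(k)}$. By \eqref{eq:Psi}, we have $\Psi(X^{(k+1)})\ge\Psi(\bar X^{(k)})$, and hence
$\Psi(X_{\sigma_{k+1}})\ge\Psi(X_{\sigma_k})-2\omega/3$. So $\Psi(X_{\sigma_k})$ is
nondecreasing, and it is eventually constant. From then on,
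\begin{equation}\label{eq:budget}
  \Psi(X^{(k+1)})-\Psi(\bar X^{(k)})\le2\omega/3 .
\end{equation}
Suppose that the corrections starting at such a $\bar X^{(k)}$ leave
$\Cube_{\sigma_k}(r)$. They preserve $Y$, so the first point outside lies in the
region of \eqref{eq:shell}. That point is not $X^{(k+1)}$, which lies in a cube of
radius $r'$. Another correction therefore follows, and it raises $\Psi$ by at least
$\omega$. This contradicts \eqref{eq:Psi} and \eqref{eq:budget}. Hence the
corrections stay in $\Cube_{\sigma_k}(r)$, and $\sigma_{k+1}=\sigma_k$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asp} holds and that $\delta_k\ge\dl$ for all large $k$.
\begin{enumerate}
\item[(i)] If $\sigma$ is stable, then $X^{(k)}$ converges linearly to $X_\sigma$, up
to column signs, for every $X^{(0)}$ in a neighborhood of $X_\sigma$.
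\item[(ii)] There is $\epsilon_0>0$ such that, for almost every $X^{(0)}$, either
$X^{(k)}$ converges up to column signs to $X_\sigma$ for a stable $\sigma$, or
$\|c(X^{(k)})\|\ff>\epsilon_0$ for infinitely many $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F=T^{\dl}\circ G$, and let $\delta_k\ge\dl$ for $k\ge k_0$. Each such iteration
consists of $F$ followed by $\delta_k-\dl$ corrections.

In the chart of $\sigma$, the derivative $F'(0)$ is diagonal and has no entry of
modulus one. Call a coordinate \emph{unstable} if its entry has modulus above one.
By the definition of $\dl$, the coordinate $\Omega_{jl}$ is unstable exactly when
$|\mu_{jl}|>1$. So $\sigma$ is stable exactly when it has no unstable coordinate.

Choose $\xi>0$ such that, in every chart, the moduli of the diagonal entries of
$F'(0)$ and the numbers $|\mu_{jl}|$ differ from one by at least $2\xi$. Choose $r$ so
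small that Lemma~\ref{le:trap} applies and that, on every $\Cube_\sigma(r)$, both $F$
and $T$ differ from their linear parts by $\xi$-Lipschitz maps. Take $\epsilon_0$
from Lemma~\ref{le:trap}.

Let $\sigma$ be stable. On $\Cube_\sigma(r)$ we have $|F(z)|\le(1-\xi)|z|$. We also
have $|T(z)|\le|z|$, since $T$ preserves $Y$. The first $k_0$ iterations are
continuous at $z=0$ and fix it. This proves (i).

Now let $\sigma$ be unstable. Call two distinct points $z,z'\in\Cube_\sigma(r)$ an
\emph{expanding pair} if $\ell=|z-z'|$ is attained at an unstable coordinate. Under
$F$, the difference in that coordinate becomes at least $(1+\xi)\ell$ in modulus,
while the differences in all coordinates that are not unstable become at most
$(1-\xi)\ell$. Under $T$, the same two bounds hold with $\ell$ in place of
$(1\pm\xi)\ell$, because differences in $Y$ are preserved exactly. So an expanding
pair remains expanding while it stays in the cube, and its distance grows by a
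factor of at least $1+\xi$ per iteration. It cannot stay in the cube forever.

For $k\ge k_0$, let $\mathcal N_{\sigma,k}$ be the set of values of $X^{(k)}$ in
$\Cube_\sigma(r)$ whose orbit stays in that cube after every later application of $F$
or $T$. This set is closed and contains no expanding pair. It therefore meets each
line parallel to an unstable coordinate axis at most once, and it is null by
Fubini's theorem. By Lemma~\ref{le:null}, the initial points for which
$X^{(k)}\in\mathcal N_{\sigma,k}$ for some $k\ge k_0$ and some unstable $\sigma$ form a
null set.

Take $X^{(0)}$ outside this set, and suppose that $\|c(X^{(k)})\|\ff\le\epsilon_0$ for
all large $k$. The assignment given by Lemma~\ref{le:trap} must then be stable, and
the contraction above gives convergence. This proves (ii).
\end{proof}

\subsection{The threshold}

Call $(A,D)$ \emph{balanced} if $A$ has at least as many negative eigenvalues as $D$
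has positive entries, and at least as many positive eigenvalues as $D$ has negative
entries. In that case, let $\sigma_*$ match the positive $d_j$ with the negative
$a_i$, both taken in order of decreasing modulus, and likewise the negative $d_j$
with the positive $a_i$. Define $\gamma_*$ by \eqref{eq:gstar} with
$b_j=a_{\sigma_*(j)}$. Then $0\le\gamma_*<\rho/4$.

\begin{corollary}\label{cor:threshold}
Under the hypotheses of Theorem~\ref{thm:main}, let $(A,D)$ be balanced. Then
$X_{\sigma_*}$ is the unique global minimizer up to column signs.
\begin{enumerate}
\item[(i)] If $\gamma>\gamma_*$, then $\sigma_*$ is the only stable assignment. The
method converges locally and linearly to $X_{\sigma_*}$, up to column signs.
\item[(ii)] If $\gamma<\gamma_*$, then there is $\epsilon_0>0$ such that
$\limsup_k\|c(X^{(k)})\|\ff\ge\epsilon_0$ for almost every $X^{(0)}$.
\end{enumerate}
\end{corollary}

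\begin{proof}
There is an unused index. So \eqref{eq:S1} says exactly that the positive $d_j$
receive the smallest eigenvalues and the negative $d_j$ receive the largest. For
such an assignment, balance gives $b_jd_j<0$, and thus $s_j=1$, for all $j$. Hence
\[
  \mu_{jl}=\frac{2\gamma\pm(|b_ld_j|+|b_jd_l|)}{2\gamma+|b_jd_j|+|b_ld_l|},
\]
where the sign is that of $d_jd_l$. Put $\pi_{jl}=(|b_l|-|b_j|)(|d_j|-|d_l|)$. If
$d_jd_l>0$, then $|\mu_{jl}|<1$ means $\pi_{jl}<0$. These inequalities single out
$\sigma_*$. If $d_jd_l<0$, then $\mu_{jl}<1$ always, and $\mu_{jl}>-1$ means
$\pi_{jl}<4\gamma$. Therefore only $\sigma_*$ can be stable, and it is stable exactly
when $\gamma>\gamma_*$. Theorem~\ref{thm:main} gives (i) and (ii).

A global minimizer is some $X_\sigma$, and $f(X_\sigma)=\frac12\sum_jb_jd_j$. Its value
cannot be lowered by bringing in an unused eigenvalue or by swapping two columns.
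So it satisfies \eqref{eq:S1}, and $\pi_{jl}<0$ whenever $j\ne l$ and $d_jd_l>0$.
Hence $\sigma=\sigma_*$.
\end{proof}

Without balance, the general threshold $\rho$ is already sharp for Brockett
functions.

\begin{corollary}\label{cor:all}
Let $2\le p<n$ and $\gamma,\tau\in(0,1)$. There are a Brockett function with
$\rho=1$ and a constant $\epsilon_0>0$ such that, for every prescribed schedule, GPP
and GRP with stepsize $\tau$ satisfy $\limsup_k\|c(X^{(k)})\|\ff\ge\epsilon_0$ for
almost every $X^{(0)}$.
\end{corollary}

\begin{proof}
For small $t>0$, take distinct $a_i\in(1-t,1]$ with $a_1=1$. Take $d_1=1$ and
distinct $d_2,\dots,d_p\in(-t,0)$. Each positive value excluded in
Assumption~\ref{asp} lies in $(1-t,1]$ or in $((1-t)^2/2,1/2)$, so the assumption
holds for small $t$. Every assignment has $s_1=-1$ and $s_l=1$ for $l\ge2$, and all
$\mu_{jl}$ are positive.

For $2\le j<l$, both $\mu_{jl}-1$ and $\nu_{jl}-1$ have the sign of
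$(b_j-b_l)(d_j-d_l)$. For $j=1$,
\[
  \mu_{1l}-1=(b_l-b_1)\frac{1+d_l}{b_1-b_ld_l},\qquad
  \frac1{\nu_{1l}}-1=(b_l-b_1)\frac{\tau(1-d_l)}{2-\tau(b_l+b_1d_l)}.
\]
As $t\to0$, the two factors multiplying $b_l-b_1$ tend to $1$ and to
$\tau/(2-\tau)<1$. For small $t$, both $\mu_{1l}-1$ and $\mu_{1l}\nu_{1l}-1$ therefore
have the sign of $b_l-b_1$. Thus $\dl=1$ for GPP as well as for GRP.

Finally, \eqref{eq:S1} requires $b_1<a_i<b_2$ for an unused $i$, whereas
\eqref{eq:S2} requires $b_2<b_1$. No assignment is stable, and
Theorem~\ref{thm:main} applies. Its constant $\epsilon_0$ comes from
Lemma~\ref{le:trap} and does not depend on the schedule.
\end{proof}

\begin{remark}\label{rem:gain}
A small $\gamma$ can bring an unbounded gain. Let $A=\Diag(-2t,-t,1)$ and
$D=\Diag(1,\frac12)$ with $0<t<1/5$, so that $\rho=1$ and $\gamma_*=0$. By
Lemma~\ref{le:linear}, GPP with $\gamma=t$, $\tau=\frac12$ and one correction has
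spectral radius at most $\mu_{12}=8/9$ at the minimizer. Plain GP with any
$\tau\in(0,1)$ has spectral radius at least $\nu_{12}\ge1-t/4$.
\end{remark}

\section{Testing problems}\label{sec:test}

With its default parameters, Problem~2 of \cite[Subsection~4.1]{WGL} is the Brockett
function with
\begin{equation}\label{eq:random}
  a_i=\pm(2+q^{i-1}),\qquad d_j=\pm\alpha q^{j-1},\qquad q=20/21,\quad\alpha=1/10 .
\end{equation}
The signs are random, and we take them to be independent and uniform. Here
$\rho=3\alpha$, so \eqref{eq:practice} sets $\gamma=0.003\alpha$. The comparison of
GRP and GPP in \cite[Subsection~4.3]{WGL} uses $n=3000$ and $20\le p\le120$.

\begin{theorem}\label{thm:random}
Let $p\ge20$ and $n\ge4p$. With probability greater than $1/2$, the instance
\eqref{eq:random} is balanced and has $\gamma_*>10^{-3}\rho$. On every such instance,
GPP and GRP with the parameters \eqref{eq:practice} and any fixed
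$\tau\in(0,1/\rho)$ have a nonstationary accumulation point for almost every
$X^{(0)}$.
\end{theorem}

\begin{proof}
The numbers $a_i$ and $d_j/\alpha$ lie in the ring $\mathbb Z[1/21]$, while
$\gamma/\alpha=3/1000$ and $4\gamma/\alpha=3/250$ do not. Hence Assumption~\ref{asp}
holds. Since $\delta_k\to\infty$, the second claim follows from
Corollary~\ref{cor:threshold}.

Put $u_j=\sign d_j$ and $v_i=-\sign a_i$, and extend both to infinite sequences of
independent signs. On a balanced instance, $\sigma_*$ matches the $r$-th occurrence of
each sign in $u$ with the $r$-th occurrence of that sign in $v$. Let $m$ be the first
time $k$ at which the walk $\frac12\sum_{i\le k}(u_i-v_i)$ reaches $\pm2$. Then
$v_m=-u_m$. Among the first $m$ terms, the sign $u_m$ occurs two more times in $u$
than in $v$, and the sign $v_m$ occurs two more times in $v$ than in $u$.

Let $m+N_1$ be the second index after $m$ at which $v$ equals $u_m$. Let $m+N_2$ be
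the second index after $m$ at which $u$ equals $v_m$. The variables $m,N_1,N_2$ are
independent, and $\Pr(N_i\ge k)=k2^{1-k}$ for $k\ge2$.

If the instance is balanced and $m+N_2\le p$, then $\sigma_*(m)=m+N_1$ and
$\sigma_*(m+N_2)=m$. The pair $j=m$, $l=m+N_2$ in \eqref{eq:gstar} gives
$4\gamma_*\ge\alpha q^{2m-2}(1-q^{N_1})(1-q^{N_2})$. So $\gamma_*>0.003\alpha$ provided
that
\begin{equation}\label{eq:event}
  (1-q^{N_1})(1-q^{N_2})>0.012\,q^{2-2m}.
\end{equation}

For $k=2,3,4,5,7,8$, the number $1-q^k$ exceeds $0.0929$, $0.1361$, $0.1772$,
$0.2164$, $0.2893$ and $0.3231$, respectively. In each row of the table below,
\eqref{eq:event} therefore holds whenever the sorted pair $(N_1,N_2)$ dominates a
listed pair entrywise. The last column is the probability of this domination.

\begin{center}
\begin{tabular}{ccccc}
\toprule
$m$ & probability & bound on $0.012q^{2-2m}$ & pairs & probability\\
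\midrule
$2,3,4$ & $23/64$ & $0.0161$ & $(2,4),(3,3)$ & $13/16$\\
$5,6$ & $89/512$ & $0.0196$ & $(2,5),(3,4)$ & $21/32$\\
$7,8$ & $519/4096$ & $0.0238$ & $(2,7),(3,4)$ & $71/128$\\
$9,10$ & $3025/32768$ & $0.0289$ & $(2,8),(3,5),(4,4)$ & $7/16$\\
\bottomrule
\end{tabular}
\end{center}

For the second column, note that the modulus of the walk, stopped at $2$, has the
transition matrix
$\left(\begin{smallmatrix}1/2&1/2\\1/4&1/2\end{smallmatrix}\right)$ on $\{0,1\}$.
Hence $P_k=\Pr(m>k)$ satisfies $P_0=P_1=1$ and $P_k=P_{k-1}-P_{k-2}/8$.

Summing the products of the two probability columns, we find that $m\le10$ and
\eqref{eq:event} hold together with probability above $0.516$. The event that
$m\le10$ and $m+N_2>p$ has probability at most $\Pr(N_2\ge11)<0.011$. By Hoeffding's
inequality, the instance is unbalanced with probability at most
$2e^{-n/8}<0.001$. The remaining probability exceeds $0.504$.
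\end{proof}

\begin{remark}
Theorem~\ref{thm:random} does not contradict the results reported in \cite{WGL}.
Those runs use Barzilai--Borwein stepsizes and stop at a relative tolerance of
$10^{-3}$. Our theorem concerns a fixed stepsize and the infinite sequence. It allows
the residual to become small before it grows again, and for GPP the instability may
begin only when $\delta_k$ is large.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The hypothesis $\gamma>\rho$ of \cite{WGL} can be weakened to $\gamma\ge\rho$, and no
smaller multiple of $\rho$ suffices, even for Brockett functions. On generic balanced
Brockett instances, with a fixed stepsize and enough corrections, the number
\eqref{eq:gstar} separates local linear convergence from failure at almost every
initial point.

Two questions remain open. We have not proved global convergence on balanced
instances for $\gamma_*<\gamma<\rho$. Also, Theorem~\ref{thm:lower} covers adaptive
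stepsizes and column-wise block coordinate descent, but our results for the Brockett
function do not.

\end{document}
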